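# Multistage Optimization with High-Dimensional Covariate Data: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much data each decision of a noise-regularized multistage problem requires. Suppose that $d$ covariates are revealed over time, $d_t$ of them by stage $t$, and that each is perturbed by Gaussian noise of size $h$. From $\max(d_t,\sqrt d)^\alpha$ sample paths, with $\alpha$ not an integer, the decision rules up to stage $t$ can be learned with regret of order $(1+h^2)^{-\lceil\alpha\rceil/2}$ as $d\to\infty$. No method does better. Early decisions can therefore be learned long before the later decisions which they must anticipate. In particular, the here-and-now decision needs only the square root of the data needed for a full plan. We assume no smoothness, convexity or Markov property, but we require the covariates to have a square-integrable density with respect to a known Gaussian. The proof rests on a dimension-free Weierstrass theorem for Gaussian polynomials.

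## 1 Introduction

A decision maker chooses $z_0,z_1,\dots,z_T$ in turn from compact metric spaces $Z_0,\dots,Z_T$. A covariate vector $X\in\mathbb R^d$ is revealed along the way. At stage $s$ its first $d_s$ coordinates $X_{[s]}$ are known, where $0=d_0\le d_1\le\dots\le d_T=d$. After the last decision an outcome $\xi$ is drawn in a compact metric space $\Xi$, and the loss $\ell(z_0,\dots,z_T,\xi)$ is incurred. The loss is continuous with $|\ell|\le L$. The joint distribution $M$ of $(X,\xi)$ is unknown.

Van Parys and Bennouna (2022) proposed to regularize such problems by perturbing the covariates while leaving the decision rules unrestricted. With $Y=X+he$ and $e$ an independent standard Gaussian vector, the problem reads

$$v_h=\inf\ \mathbb E\big[\ell(z_0,z_1(Y_{[1]}),\dots,z_T(Y_{[T]}),\xi)\big],\tag{1}$$

where the infimum runs over $z_0$ and all measurable rules. Their two-stage problem is the case $T=1$, and $h=0$ gives the unregularized problem.

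**Example 1.1** (Newsvendor)**.** *Demand is $\xi\in\{0,1\}$ and the selling price is $2$. A vendor orders $z_0\in[0,1]$ at the discounted price $1-\delta$, where $0<\delta<1/2$, and may add $z_s\in[0,1]$ at price $1$ in a given stage $s\geq 1$. With $\sigma=2\xi-1$, the loss is*

$$(1-\delta)z_0+z_s-(1+\sigma)\min(z_0+z_s,1).$$

*Put $m=\mathbb E[\sigma\mid Y_{[s]}]$. The best second order is $(1-z_0)1\{m>0\}$, and the resulting cost of $z_0$ is*

$$-\mathbb E\,m_++z_0(\mathbb E\,m_--\delta).\tag{2}$$

*To place the first order, the vendor only needs to know how informative the covariates will be.*

**Regret** A *plan through stage $t$* consists of $z_0$ and rules for stages $1,\dots,t$. Its cost is the infimum of the objective in (1) over the remaining rules, and its *regret* is this cost minus $v_h$. For $t=0$ this measures the here-and-now decision. For $t=T$ it is the excess out-of-sample cost of a full plan.

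**Data-Driven Formulations** We observe $N$ independent samples $(X_i,\xi_i)$ from $M$ and cannot sample from conditional distributions. Unless stated otherwise, we impose the following condition.

**Assumption 1.2** (Reference Distribution)**.** *There are a known Gaussian distribution $\mu=\mathcal N(0,\Sigma)$ with $0\prec\Sigma\preceq I$ and a known $\kappa$ such that, given $\xi$, the covariate has a density $f(\cdot|\xi)$ with respect to $\mu$ satisfying $\mathbb E\|f(\cdot|\xi)\|_{L^2(\mu)}\le\kappa$.*

The assumption holds whenever $M\le\kappa^2\,\mu\otimes\pi$ for some probability measure $\pi$. If $X\sim\mu$ and $\xi$ takes $n$ values, it holds with $\kappa=\sqrt n$ however $\xi$ depends on $X$. In general the distribution of $X$ is neither Gaussian nor known.

### 1.1 Related Work

Van Parys and Bennouna (2022) substitute the empirical distribution into the regularized two-stage problem. They prove consistency in fixed dimension and point out the curse of dimensionality. Local learning methods (Hanasusanto and Kuhn 2013, Bertsimas and McCord 2019) and scenario trees built from sample paths (Pflug and Pichler 2016, Backhoff et al. 2022) face the same curse.

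Noise-stable and Lipschitz functions can be learned from polynomially many samples by low-degree approximation (Klivans et al. 2008, Chandrasekaran et al. 2024, Bizeul and Klartag 2025). Our upper bound for $t=T$ is an application of this idea. The new case is $t<T$, where the data may be too scarce to estimate the later cost-to-go functions.

In fixed dimension, nonsmooth functionals of a regression function are only logarithmically easier to estimate than the function itself (Lepski et al. 1999, Han et al. 2020). Square-root savings are known for linear models (Kong and Valiant 2018, Kong et al. 2020). The closest work is Lee et al. (2023), who estimate the optimal value of a linear contextual bandit from order $\sqrt d$ samples. They approximate a maximum by a polynomial and estimate its monomials without bias, and we follow this strategy.

Their analysis concerns one maximization, known covariate moments and predictions in a bounded interval. Our predictions are unbounded polynomials, and already the cube of a Gaussian variable is not determined by its moments (Berg 1988). Our maximizations are also nested between conditional expectations. We overcome both obstacles with a new approximation theorem. Its polynomials are organized as tensor diagrams, as in Kunisky et al. (2024).

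### 1.2 Contributions

Throughout, we write

$$\rho=(1+h^2)^{-1/2},\qquad \Delta_t=\max(d_t,\sqrt d).$$

1. We construct a formulation which learns a plan through stage $t$ with regret $2L\kappa\rho^{k+1}+\epsilon$ from $C\Delta_t^k$ samples (Theorem 2.6). The exponent does not depend on the number of stages, and $C$ does not depend on the covariate dimensions.

2. We show that $c\Delta_t^k$ samples leave regret $\rho^k/20$ in Example 1.1 (Theorem 3.1). For two-stage problems with $N=d^\alpha$ and $2\alpha\notin\mathbb N$, the minimax regret is thus of order $\rho^{\lceil\alpha\rceil}$ for a full plan and $\rho^{\lceil2\alpha\rceil}$ for the here-and-now decision.

3. For the newsvendor, we prove that no covariate distribution and no type of noise permits a saving larger than a square root, up to constant factors in the accuracy (Theorem 3.3).

Section 4 shows that the regularized sample average formulation needs exponentially many samples. It also extends the two-stage upper bound to all strongly log-concave references.

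### 1.3 Notation

The standard Gaussian measure is $\gamma$, and $\|\cdot\|_p$ is the $L^p$ norm. Tensors carry the Euclidean norm $\|\cdot\|$ of their entries. The Hermite tensor $H_j(u)$ has the Wick products ${:}u_{a_1}\cdots u_{a_j}{:}$ as entries. It satisfies $\|\langle B,H_j\rangle\|_2^2\le j!\|B\|^2$, with equality for symmetric $B$. The projection of $L^2(\gamma)$ onto polynomials of degree at most $k$ is $\Pi_k$.

We use three standard facts (Janson 1997, Chapters 3–5).

- **Hypercontractivity.** A vector-valued polynomial $F$ of degree at most $q$ satisfies $\|F\|_p\le(p-1)^{q/2}\|F\|_2$ for $p\ge2$.
- **Wick's formula.** A product of Wick products is a sum over partial pairings of variables from different factors. Each pair contributes its covariance, and the unpaired variables form a Wick product.
- **Conditioning.** Given a jointly Gaussian vector, the conditional expectation of a Wick product is the Wick product of the conditional expectations.

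## 2 Polynomial Formulations

Fix $t$, a degree $k\ge0$ and a tolerance $\epsilon>0$. By uniform continuity, there are finite sets $Z_s'\subseteq Z_s$ such that rounding each decision to $Z_s'$ changes the loss by at most $\epsilon/2$. Restricting to $Z'=Z_0'\times\dots\times Z_T'$ raises $v_h$ by at most $\epsilon/2$. Let $r=|Z'|$.

### 2.1 Regularization

Let $\Lambda$ be the lower triangular Cholesky factor of $\Sigma+h^2I$ and put $U=\Lambda^{-1}Y$. Then $U_{[s]}$ and $Y_{[s]}$ determine each other, and $U\sim\gamma$ when $X\sim\mu$. Under $M$, let $f_h(\cdot|\xi)$ be the conditional density of $U$ with respect to $\gamma$, and define

$$\phi_z(u)=\mathbb E[\ell(z,\xi)f_h(u|\xi)],\qquad z\in Z'.$$

A full plan $z(\cdot)$ has cost $\int\phi_{z(u)}(u)\,d\gamma(u)$. The unknown covariate density has been absorbed into $\phi$, so dynamic programming can be carried out under $\gamma$:

$$Q_T(z,u;\phi)=\phi_z(u),\qquad Q_{s-1}(z_{0:s-1},\cdot\,;\phi)=\mathbb E_\gamma\Big[\min_{z_s\in Z_s'}Q_s(z_{0:s},U;\phi)\,\Big|\,U_{[s-1]}\Big].\tag{3}$$

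In the discretized problem, a plan through stage $t$ costs $\int Q_t(z_{0:t}(u),u;\phi)\,d\gamma(u)$.

**Lemma 2.1** (Truncation)**.** *Let $p_z=\Pi_k\phi_z$ and $\eta_k=\mathbb E\|(I-\Pi_k)f_h(\cdot|\xi)\|_2$. Then $\|p_z\|_2\le L\kappa$, $\eta_k\le\kappa\rho^{k+1}$, and*

$$\int\max_{z_{0:t}}\big|Q_t(z_{0:t},u;\phi)-Q_t(z_{0:t},u;p)\big|\,d\gamma(u)\le L\eta_k .$$

*Proof.* For fixed $\xi$, the density $f_h(\cdot|\xi)$ is the conditional expectation of $f(X|\xi)$ given $U$, computed with $X\sim\mu$. This gives $\mathbb E\|f_h(\cdot|\xi)\|_2\le\kappa$ and the first claim.

The cross-covariance of the standard Gaussian vectors $U$ and $\Sigma^{-1/2}X$ has singular values $\sqrt{\lambda/(\lambda+h^2)}\le\rho$, where $\lambda$ runs over the eigenvalues of $\Sigma$. Rotate both vectors to make it diagonal. Conditioning then maps each Hermite basis polynomial of degree $j$ to a multiple of its counterpart, with factor at most $\rho^j$. This gives the second claim.

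Finally, $\max_z|\phi_z(u)-p_z(u)|\le L\,\mathbb E|(I-\Pi_k)f_h(u|\xi)|$. Neither operation in (3) increases the integral of the maximal difference. □

### 2.2 Approximation

We wish to approximate $Q_t(\cdot\,;p)$ by a polynomial in the coefficients of $p$, uniformly in the dimension. Heavy tails obstruct a polynomial approximation of the minimum in terms of its arguments alone. We therefore adjoin auxiliary variables, each of which controls the tail of the preceding one.

Let $F:\mathbb R^d\to\mathbb R^n$ be a polynomial of degree at most $q$, and let $W$ be a Brownian motion in $\mathbb R^d$. Define

$$F_j(\tau)=\mathbb E[\nabla^jF(W_1)\mid W_\tau],\qquad V_0=F(W_1),\qquad V_j=\int_0^1\|F_j(\tau)\|^2d\tau\quad(j\ge1).$$

Write $V=(V_0,\dots,V_q)$ and note that $V_{q+1}=0$.

**Theorem 2.2** (Dimension-Free Approximation)**.** *Fix $q,n,b$, a Lipschitz function $\Psi:\mathbb R^n\to\mathbb R$ and $\epsilon'>0$. There is a polynomial $P$ such that*

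$$\|\Psi(V_0)-P(V)\|_2\le\epsilon'$$

*for every $d$ and every $F$ as above with $\|F\|_2\le b$.*

*Proof.* All bounds below are uniform in $d$ and $F$. The Hermite expansion gives $\|\nabla^jF\|_2^2\le q!\,b^2$. By hypercontractivity and Jensen's inequality, every moment of $V$ is therefore bounded.

We first show that for every $R>0$ and $0\le j\le q$,

$$\mathbb E\big[e^{\|V_j\|/(8R)}\,1\{V_{j+1}\le R\}\big]\le C(q,b,R).\tag{4}$$

We have $dF_j=F_{j+1}\,dW$. The function $\omega(x)=\sqrt{1+\|x\|^2}$ satisfies $\|\nabla\omega\|\le1$ and $\nabla^2\omega\preceq I$. Itô's formula thus gives

$$\omega(F_j(\tau))\le\sqrt{1+q!\,b^2}+\tfrac12V_{j+1}+I_\tau ,$$

where $(I_\tau)$ is a continuous martingale started at zero with quadratic variation at most $V_{j+1}$. The exponential martingale inequality yields

$$\mathbb P\big(\sup\nolimits_\tau I_\tau\ge x,\ V_{j+1}\le R\big)\le e^{-x^2/(2R)}.$$

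On $\{V_{j+1}\le R\}$ we have $\|V_j\|\le\sup_\tau\omega(F_j(\tau))^2\le C+2(\sup_\tau I_\tau)^2$. This proves (4).

Let $\mathcal C$ be the closure of the complex polynomials under the seminorm $g\mapsto\sup_{d,F}\|g(V)\|_2$. We prove by downward induction on $j$ that

$$\chi_j(v_j)\cdots\chi_q(v_q)P(v)\in\mathcal C\tag{5}$$

for all polynomials $P$ and all continuous, compactly supported $\chi_j,\dots,\chi_q$. For $j=q+1$ this holds by definition.

Assume (5) for $j+1$ and put $\chi=\chi_{j+1}\cdots\chi_q$. Choose $R>0$ so that $\chi(V)=0$ unless $V_{j+1}\le R$. Let $\Theta$ be the set of frequencies $\theta$ such that $\chi e^{i\langle\theta,v_j\rangle}P\in\mathcal C$ for every polynomial $P$. It contains zero. For real $x$,

$$\Big|e^{ix}-\sum_{l<l_0}\frac{(ix)^l}{l!}\Big|\le\frac{|x|^{l_0}}{l_0!}\le2^{-l_0}e^{2|x|}.$$

Take $x=\langle\theta',V_j\rangle$ with $\|\theta'\|\le1/(64R)$. By (4), $\|\chi(V)e^{2|x|}\|_4$ is bounded, and so is $\|P(V)\|_4$. Hölder's inequality shows that $\theta\in\Theta$ implies $\theta+\theta'\in\Theta$. Hence $\Theta$ contains every frequency.

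The function $\chi_j$ is a locally uniform limit of uniformly bounded trigonometric polynomials, for instance Fejér means of its periodizations with growing periods. After multiplication by $\chi P$, the moment bounds turn this into convergence in the seminorm. This proves (5) for $j$.

For $j=0$ we obtain $\Psi(v_0)\chi_0(v_0)\cdots\chi_q(v_q)\in\mathcal C$. Letting the cutoffs increase to one and using the moment bounds again gives $\Psi(v_0)\in\mathcal C$. Taking real parts finishes the proof. □

We next describe the polynomials that arise. Let $\mathcal B$ consist of all families

$$p_z=\sum_{j\le k}\langle A_{z,j},H_j\rangle,\qquad \|p_z\|_2\le L\kappa,\qquad z\in Z',$$

with symmetric coefficient tensors, over all choices of the dimensions $d_1,\dots,d_T$. In particular $\|A_{z,j}\|\le L\kappa$.

**Definition 2.3** (Diagrams)**.** *A diagram is a finite multigraph without loops whose vertices may also carry legs, that is, edges with one free end. Each vertex has a label $z\in Z'$ and meets at most $k$ edges and legs. Each edge and leg has a stage $s\in\{1,\dots,T\}$.*

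*Given $p\in\mathcal B$, place $A_{z,j}$ on each vertex with label $z$ and degree $j$. Restrict every index of stage $s$ to $(d_{s-1},d_s]$ and sum over the edge indices. If there are $o$ legs, this leaves a tensor $\Gamma(p)$ of order $o$, and the value of the diagram is $\langle\Gamma(p),H_o\rangle$. The empty diagram has value one. A diagram map is a finite linear combination of such values, with coefficients independent of the dimensions.*

Since there are no loops, the vertices can be contracted one at a time. The Cauchy–Schwarz inequality then gives, for any tensors $A_v$ placed on the vertices,

$$\|\Gamma\|\le\prod_v\|A_v\|.\tag{6}$$

**Proposition 2.4.** *For every $z_{0:t}$ and $\epsilon'>0$ there is a diagram map $G$, all of whose legs have stage at most $t$, such that*

$$\sup_{p\in\mathcal B}\|Q_t(z_{0:t},\cdot\,;p)-G(p)\|_2\le\epsilon'.$$

*Proof.* Call a map on $\mathcal B$ *approximable* if it is a uniform $L^2(\gamma)$ limit of diagram maps. The map $p\mapsto p_z$ is a diagram map. Conditioning on $U_{[s]}$ deletes the diagrams with a leg of stage above $s$ and keeps the others. As it is a contraction, it preserves approximability. By (3), it remains to show that a Lipschitz function $\Psi$ of finitely many approximable maps is approximable. The condition on the legs then follows by conditioning on $U_{[t]}$.

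Because $\Psi$ is Lipschitz, we may assume that its arguments are diagram maps. Collect them in a vector $F=F(p)$. By (6), its degree and norm are bounded on $\mathcal B$. Theorem 2.2 and Jensen's inequality show that $\Psi(F(u))$ is uniformly approximated by $\mathbb E[P(V)\mid W_1=u]$. We claim that the latter is a diagram map.

A monomial in $V$ is a time integral of a product of factors $F_j(\tau)$. The derivative indices are contracted between the two factors of each $V_j$. A term $\langle\Gamma,H_o\rangle$ of $F$ contributes to $F_j(\tau)$ a sum over ordered choices of $j$ legs. These become derivative indices, and the other legs are contracted with ${:}W_\tau^{\otimes(o-j)}{:}$.

Expand the product by Wick's formula. Pairing two legs of different stages gives zero. Pairing two legs of the same stage creates an edge and a factor $\min(\tau,\tau')$. Contracted derivative indices create edges in the same way, with factor one. Every new edge joins different factors, so no loop appears.

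Conditioning on $W_1$ replaces each $W_\tau$ in the remaining Wick product by $\tau W_1$. Integrating over the times leaves a linear combination of diagrams whose coefficients do not depend on the dimensions. □

### 2.3 Computation

A diagram is multilinear in its vertex tensors, so independent estimates of those tensors give an unbiased estimate of the diagram.

**Algorithm 1:** Polynomial Formulation

1. For each $z_{0:t}$, fix a diagram map from Proposition 2.4 with $\epsilon'=\epsilon/(16r)$. Let $J\geq1$ bound the number of vertices in all their diagrams.
2. Set $U_i=\Lambda^{-1}(X_i+he_i)$ with independent Gaussian $e_i$. Split the data into $J$ batches of size $N'=\lfloor N/J\rfloor$. From each batch compute
$$\hat A_{z,j}=\frac1{j!\,N'}\sum_i\ell(z,\xi_i)H_j(U_i).$$
3. Evaluate the diagram maps, using different batches for different vertices of a diagram. Call the result $\hat Q_t(z_{0:t},\cdot)$.
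4. Minimize $\int\hat Q_t(z_{0:t}(u),u)\,d\gamma(u)$ over discretized plans through stage $t$. Return a minimizer and the minimum $\hat v$.

The diagrams do not depend on $d$, so steps 2 and 3 take time polynomial in $d$ and $N$. For $t=0$, step 4 is a minimum over a finite set. For $t>0$ it is the recursion (3) under the known measure $\gamma$.

Each $\hat A_{z,j}$ may be very inaccurate. The next lemma shows why their contractions are nevertheless accurate.

**Lemma 2.5** (Variance)**.** *Let all legs of a diagram have stage at most $t$, and let $\hat\Gamma$ be its estimated tensor. For $p$ as in Lemma 2.1,*

$$\mathbb E\|\hat\Gamma-\Gamma(p)\|^2\le\sum_{S\ne\emptyset}(L\kappa)^{2|S^c|}\Big(\frac{5L^2\kappa\,\Delta_t^k}{N'}\Big)^{|S|},$$

*where $S$ ranges over sets of vertices.*

*Proof.* The estimates in step 2 are unbiased. The density of $U$ under $M$ has $L^2(\gamma)$ norm at most $\kappa$. Cauchy–Schwarz and hypercontractivity therefore give, for any tensor $B$,

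$$\operatorname{Var}\langle B,\hat A_{z,j}\rangle\le\frac{L^2\kappa}{j!^2N'}\|\langle B,H_j\rangle\|_4^2\le\frac{3^jL^2\kappa}{j!\,N'}\|B\|^2\le\beta\|B\|^2,\qquad\beta=\frac{5L^2\kappa}{N'}.$$

Write the estimate at vertex $v$ as $A_v+E_v$. Then $\hat\Gamma-\Gamma(p)=\sum_{S\neq\emptyset}\Gamma_S$, where $\Gamma_S$ has $E_v$ on $S$ and $A_v$ elsewhere. These terms are orthogonal because the errors are independent and centered.

The tensor $\Gamma_S$ is a linear image of $\bigotimes_{v\in S}E_v$, whose second-moment matrix is at most $\beta^{|S|}I$. Hence $\mathbb E\|\Gamma_S\|^2$ is at most $\beta^{|S|}$ times the squared Hilbert–Schmidt norm of this linear map. Viewed as a tensor, the map is the tensor product of:

- one identity for each of the $a$ edges inside $S$, with squared norm at most $d\le\Delta_t^2$;
- one identity for each of the $a'$ legs attached to $S$, with squared norm at most $d_t\le\Delta_t$;
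- the contraction of the tensors on $S^c$ along the edges inside $S^c$, with squared norm at most $(L\kappa)^{2|S^c|}$ by (6).

Every vertex has degree at most $k$, so $2a+a'\le k|S|$. The bound follows. □

The count $2a+a'\le k|S|$ explains the square root. A coordinate revealed after stage $t$ occurs only on edges, and the cost of an edge is shared by two independent estimates.

### 2.4 Out-of-Sample Performance

**Theorem 2.6** (Square-Root Law)**.** *Let Assumption 1.2 hold and let $h\ge0$. There is a constant $C$, depending only on $k,\epsilon,\kappa,T$ and the loss, such that for $N\ge C\Delta_t^k$ the output of Algorithm 1 satisfies*

$$\mathbb E[\text{regret}]\le2L\eta_k+\epsilon\le2L\kappa\rho^{k+1}+\epsilon,\qquad\mathbb E|\hat v-v_h|\le L\eta_k+\epsilon .$$

*Proof.* Step 1 produces finitely many diagrams, which depend only on the listed parameters. By Lemma 2.5, a large enough $C$ makes the expected $L^2(\gamma)$ estimation error of each diagram map at most $\epsilon/(16r)$. Thus

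$$\mathbb E\|\hat Q_t(z_{0:t},\cdot)-Q_t(z_{0:t},\cdot\,;p)\|_2\le\epsilon/(8r).\tag{7}$$

Put $\mathcal E=\int\max_{z_{0:t}}|\hat Q_t(z_{0:t},u)-Q_t(z_{0:t},u;\phi)|\,d\gamma(u)$. Summing (7) and using Lemma 2.1 gives $\mathbb E\,\mathcal E\le L\eta_k+\epsilon/8$.

For every discretized plan, the objective in step 4 is within $\mathcal E$ of its cost in the discretized problem. The regret is therefore at most $2\mathcal E+\epsilon/2$, and $|\hat v-v_h|\le\mathcal E+\epsilon/2$. □

The theorem also applies to the unregularized problem whenever $\eta_k$ is small. For example, the Hermite expansion gives $\eta_k\le\mathbb E\|\nabla f(\cdot|\xi)\|_{L^2(\mu)}/\sqrt{k+1}$ when $h=0$.

**Corollary 2.7** (Disappointment)**.** *Let $t=0$ and $a\ge1$. From $N\ge C'a\,d^{k/2}$ samples one can compute $\hat z_0$ and $\hat v$ such that, with probability at least $1-e^{-a}$,*

$$\hat v-L\eta_k-\epsilon\le v_h\le\text{cost of }\hat z_0\le\hat v+L\eta_k+\epsilon .$$

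*Proof.* By (7) and Markov's inequality, each $\hat Q_0(z_0)$ is within $\epsilon/2$ of $Q_0(z_0;p)$ with probability at least $3/4$. Replace it by the median of $O(a+\log r)$ independent runs. By Hoeffding's inequality, all medians are that accurate with probability at least $1-e^{-a}$. Lemma 2.1 and the discretization bound give the claim. □

## 3 Optimality

### 3.1 Lower Bounds

**Theorem 3.1.** *Fix $h>0$ and $k\ge1$, and let $c=\rho^{2k}/(25(2k)^k)$. Suppose that $d$ is sufficiently large and $N\le c\Delta_t^k$. Then there is an instance of Example 1.1 in which every method for choosing a plan through stage $t$ has expected regret at least $\rho^k/20$ for some $M$. This $M$ can be taken with $X\sim\gamma$ and $\kappa=\sqrt2$.*

*Proof.* Let $\delta=0.15\rho^k$. Place the second order at stage $s=t$ if $d_t\ge\sqrt d$, and at stage $s=T$ otherwise. Select $k$ disjoint groups $x^1,\dots,x^k$ of $n=\lfloor d_s/k\rfloor$ coordinates from $x_{[s]}$. Define

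$$\psi(x)=\frac{x^1}{\|x^1\|}\otimes\dots\otimes\frac{x^k}{\|x^k\|}\in\mathbb R^D,\qquad D=n^k\ge(d_s/2k)^k .$$

For $X\sim\gamma$ we have $\|\psi(X)\|=1$ and $\mathbb E[\psi(X)\psi(X)^\top]=I/D$. Draw $\theta\sim\mathcal N(0,I_D)$ and let $M_\theta$ have $\sigma=\operatorname{sign}\langle\theta,\psi(X)\rangle$. By symmetry $\mathbb E\sigma=0$, so $\kappa=\sqrt2$.

Let $w_\theta$ be the common value of $\mathbb E\,m_+$ and $\mathbb E\,m_-$ in (2). Then

$$2w_\theta=\mathbb E|m|\ge S_\theta:=\mathbb E_{X,Y}\big[\operatorname{sign}\langle\theta,\psi(X)\rangle\operatorname{sign}\langle\theta,\psi(Y)\rangle\big].$$

As $n\to\infty$, the law of large numbers gives $\langle\psi(X),\psi(Y)\rangle\to\rho^k$ in probability. By the arcsine formula for Gaussian signs, $\mathbb E_\theta S_\theta\to\frac2\pi\arcsin\rho^k$. For two independent pairs $(X,Y)$, all cross inner products of the vectors $\psi$ tend to zero. Hence $\mathbb E_\theta S_\theta^2$ tends to the square of the same limit. Since $1/\pi>0.3$,

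$$\mathbb P(w_\theta\ge2\delta)\to1,\qquad\mathbb E\,w_\theta\ge2\delta\ \text{ for large }n.\tag{8}$$

*Case $d_t<\sqrt d$.* Here $N\le\sqrt D/10$. Let $M_0$ have $X\sim\gamma$ and an independent fair sign $\sigma$. Given the sampled covariates, the vector $(\langle\theta,\psi(X_i)\rangle)_i$ is Gaussian with a covariance $G$ satisfying $\mathbb E\|G-I\|^2\le N^2/D$.

If $\|G-I\|\le1/2$, the Kullback–Leibler divergence of $\mathcal N(0,G)$ from $\mathcal N(0,I)$ is at most $\|G-I\|^2/2$. By Pinsker's inequality in this case, and trivially otherwise, their total variation distance is at most $2\|G-I\|$. The data distributions under $M_0$ and under a random $M_\theta$ are therefore within $2N/\sqrt D\le1/5$ in total variation.

By (2), the regret is at least $\delta(1-z_0)$ under $M_0$, and at least $\delta z_0$ when $w_\theta\ge2\delta$. By (8), the worst expected regret is at least $\frac\delta2(\frac45-o(1))\ge\rho^k/20$.

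*Case $d_t\ge\sqrt d$.* Here $N\le\rho^{2k}D/25$. Reveal to the method the projection of $\theta$ onto the span of $\psi(X_1),\dots,\psi(X_N)$. This determines all observed outcomes.

For a new covariate $X$, let $m'(X)$ be the posterior mean of $\sigma$, and let $a$ be the length of the projection of $\psi(X)$ onto that span. The arcsine formula gives

$$\mathbb E|m'(X)|=\mathbb E\big[\tfrac2\pi\arcsin a\big]\le\mathbb E\,a\le\sqrt{N/D}.$$

Apply (2) to the posterior predictive distribution, under which $\sigma$ still has mean zero. Every method has average cost at least $-\delta-\frac12\sqrt{N/D}$, whereas $v_h\le-w_\theta$. By (8), the average regret is at least $\delta-\frac12\sqrt{N/D}\ge\rho^k/20$. □

Taking $k=\lfloor\alpha\rfloor$ in Theorem 2.6 and $k=\lceil\alpha\rceil$ in Theorem 3.1 identifies the minimax regret.

**Corollary 3.2.** *Fix $h>0$, $T$, $t$ and a noninteger $\alpha>0$. Let $d\to\infty$ with $N=\lceil\Delta_t^\alpha\rceil$. For every fixed loss, the minimax regret through stage $t$ under Assumption 1.2 is at most $2L\kappa\rho^{\lceil\alpha\rceil}+o(1)$. For newsvendor losses with $L=2$ and $\kappa=\sqrt2$, it can be as large as $\rho^{\lceil\alpha\rceil}/20$.*

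### 3.2 Arbitrary Covariates and Noise

Could other covariates, or another type of noise, make the here-and-now decision cheaper still? The next result rules this out. Kothari and Livni (2018) give a related reduction from refutation to learning, which is computationally efficient and has a cubic loss in sample size. Gerber and Polyanskiy (2024) identify a quadratic relation between testing and estimation in several specific models.

**Theorem 3.3.** *Consider Example 1.1 with $T=1$. Let $X$ have any known distribution, and let $Y$ be generated from $X$ by any known Markov kernel. Suppose that a method using $N_0\ge1$ samples chooses $z_0$ with expected regret at most $\delta/4$ for every conditional distribution of demand. Then a full plan with expected regret at most $21\delta$ can be learned from $C(N_0^2+\log(1/\delta))/\delta^2$ samples, where $C$ is universal.*

*Proof.* Identify a model with $g(x)=\mathbb E[\sigma\mid X=x]\in[-1,1]$. Put $Kg=\mathbb E[g(X)\mid Y]$ and $\|g\|_*=\mathbb E|Kg|$. Inner products are taken in $L^2$ of the covariate distribution.

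Let $g_1,\dots,g_n$ have pairwise $\|\cdot\|_*$ distances above $10\delta$ and means within $2\delta$ of each other. We claim that $n<10e^{\lambda}$, where $\lambda=N_0^2$. Suppose not, and let $u$ maximize

$$\mathcal Z(u)=\sum_ie^{-\lambda\|g_i-u\|_2^2}.$$

A maximizer exists because projection onto the convex hull of the $g_i$ decreases no term. Let $\pi_i$ be the normalized terms of $\mathcal Z(u)$. The inequality $\mathcal Z(u+w/2\lambda)\le\mathcal Z(u)$ reads

$$\sum_i\pi_ie^{\langle g_i-u,w\rangle}\le e^{\|w\|_2^2/(4\lambda)}.$$

Also $\mathcal Z(u)\ge\mathcal Z(0)\ge ne^{-\lambda}$, so every $\pi_i\le1/10$.

Draw $i,i'$ independently from $\pi$ and put $g=(g_i-g_{i'})/2$. Then $\mathbb E e^{\langle g,w\rangle}\le e^{\|w\|_2^2/(8\lambda)}$. With $g'$ an independent copy of $g$, the chi-square divergence of the resulting data distribution from that under the zero model is

$$\mathbb E(1+\langle g,g'\rangle)^{N_0}-1\le\mathbb E e^{N_0\langle g,g'\rangle}-1\le e^{1/8}-1 .$$

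The total variation distance is thus below $1/5$.

If $i\ne i'$, then $\mathbb E(Kg)_-=(\|g\|_*-\mathbb Eg(X))/2\ge2\delta$. By (2), the method must then have $\mathbb Ez_0\le1/4$. So $\mathbb Ez_0\le0.35$ under the random model, while $\mathbb Ez_0\ge3/4$ under the zero model. This contradicts the total variation bound and proves the claim.

Split the possible means into $\lceil1/\delta\rceil$ intervals of length at most $2\delta$. The claim shows that the models have a $10\delta$-cover in $\|\cdot\|_*$ with at most $10\lceil1/\delta\rceil e^\lambda$ elements. The costs of any plan under $g$ and $g'$ differ by at most $\|g-g'\|_*$. Hence one of the optimal plans of the cover has regret at most $20\delta$. By Hoeffding's inequality, minimizing the empirical cost over these plans adds at most $\delta$ in expectation at the stated sample size. □

## 4 Discussion

### 4.1 Sample Average Formulations

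Substituting the empirical distribution into (1) does not give a polynomial sample size. In high dimension, a perturbed observation still identifies the data point it came from.

**Proposition 4.1.** *In Example 1.1, let $T=1$, $h>0$ and $X\sim\gamma$, and let demand be an independent fair coin. Suppose that $N\to\infty$ and $N=o\big((1+1/(2h^2))^{d/2}\big)$. Then the here-and-now decision of the regularized sample average formulation has regret $\delta$ with probability tending to one.*

*Proof.* For $j\neq i$, the point $X_i+he$ is closer to $X_j$ than to $X_i$ with probability at most

$$\mathbb E e^{-\|X_i-X_j\|^2/(8h^2)}=(1+1/(2h^2))^{-d/2}.$$

Under the perturbed empirical distribution, the nearest data point therefore reveals demand with error $o(1)$ in probability. Consequently $\mathbb E\,m_-\ge1/2-o(1)>\delta$ under that distribution, and (2) gives $z_0=0$. Under the true distribution $m=0$, so this decision has regret $\delta$. □

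### 4.2 Log-Concave References

For two-stage problems the reference need not be Gaussian. Call $\mu$ *strongly log-concave* if its density with respect to $\gamma$ is log-concave.

**Theorem 4.2.** *Let $T=1$ and $h>0$, and let Assumption 1.2 hold with any known strongly log-concave $\mu$. From $Cd^{k/2}$ samples one can choose $z_0$ with expected regret at most $2L\kappa\rho^{k+1}+2\epsilon$. The constant depends only on $k,\epsilon,\kappa,h$ and the loss.*

*Proof.* For $X\sim\mu$, let $Kg(y)=\mathbb E[g(X)\mid Y=y]$. The distribution of $\rho Y$ is strongly log-concave. By the contraction theorem of Caffarelli (2000), the distribution of $Y$ is thus the image of $\gamma$ under a $1/\rho$-Lipschitz map $\Phi$.

We have $\nabla Kg=h^{-2}\operatorname{Cov}(g(X),X\mid Y)$, and $\operatorname{Cov}(X\mid Y)\preceq h^2I$ by the Brascamp–Lieb inequality. It follows that

$$\|(I-\Pi_q)(Kg\circ\Phi)\|_2\le\frac{\|\nabla(Kg\circ\Phi)\|_2}{\sqrt{q+1}}\le\frac{\|g\|_{L^2(\mu)}}{\rho h\sqrt{q+1}}.$$

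Let $b_1,\dots,b_D$ be an orthonormal basis of the polynomials of degree at most $k$ in $L^2(\mu)$, so $D=\binom{d+k}k$. Define the contraction

$$\mathcal Sg=\sum_{a\le D}\langle g,b_a\rangle\,\Pi_q(Kb_a\circ\Phi).$$

By Lemma A.1, there is a $q$ independent of $d$ and $\mu$ with

$$\|Kg\circ\Phi-\mathcal Sg\|_2\le\Big(\rho^{k+1}+\frac{\epsilon}{2L\kappa}\Big)\|g\|_{L^2(\mu)}.$$

Put $g_z=\mathbb E[\ell(z,\xi)f(\cdot|\xi)]$. Repeat Section 2 with $\phi_z=Kg_z\circ\Phi$, $p_z=\mathcal Sg_z$, and diagrams of vertex degree at most $q$. The last display bounds the truncation error in Lemma 2.1 by $L\kappa\rho^{k+1}+\epsilon/2$. Estimate $\langle g_z,b_a\rangle$ by the batch mean of $\ell(z,\xi_i)b_a(X_i)$.

Polynomials of degree at most $k$ satisfy $\|\cdot\|_{L^4(\mu)}\le C_k\|\cdot\|_{L^2(\mu)}$ under every log-concave $\mu$ (see Bizeul and Klartag 2025, Proposition 2.3). As in Lemma 2.5, the covariance of each vertex error $E_v$ therefore has operator norm $O(1/N')$. Its rank is at most $D$, so its Hilbert–Schmidt norm is $O(\sqrt D/N')$.

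Since $t=0$, the diagrams have no legs. The number $\mathbb E\,\Gamma_S^2$ is then the contraction of two copies of a diagram, in which the two copies of each $v\in S$ are merged and carry the covariance of $E_v$. This graph has no loops. By (6), $\mathbb E\,\Gamma_S^2=O\big((\sqrt D/N')^{|S|}\big)$. This replaces Lemma 2.5, and the proof of Theorem 2.6 applies. □

### 4.3 Limitations

Our bounds are sharp in their dependence on the covariate dimensions, but the constant in Theorem 2.6 is very large. It comes from iterating Theorem 2.2 and grows with $T$, $k$ and $1/\epsilon$. Finding a practical formulation with the same exponent remains open. We also do not know whether the square root persists when the strongly log-concave reference is itself unknown.

## A Noise Sensitivity under Log-Concave References

The following lemma is used only in Theorem 4.2 and is not new. The result is due to Bizeul and Klartag; see arXiv:2612.44755 and the account around Theorem 40 of arXiv:2612.27425. We include a proof of the form we need.

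**Lemma A.1.** *Let $X\sim\mu$ be strongly log-concave, and let $g\in L^2(\mu)$ be orthogonal to all polynomials of degree at most $k$. Then $\|\mathbb E[g(X)\mid X+he]\|_2\le\rho^{k+1}\|g\|_{L^2(\mu)}$.*

*Proof.* We may assume that $\mu$ is centered. There are only finitely many orthogonality constraints, so by density we may also assume that $g$ is nonzero, bounded and compactly supported.

Let $\mu_s$ be the density of $X+\sqrt s\,e$, and put

$$g_s(y)=\mathbb E[g(X)\mid X+\sqrt s\,e=y],\qquad a(s)=\int g_s^2\mu_s,\qquad R(s)=\frac1{a(s)}\int\|\nabla g_s\|^2\mu_s .$$

Here $a(s)>0$ because Gaussian convolution is injective. Klartag and Putterman (2023, Proposition 2.3 and the proof of Theorem 2.4) show that

$$(\log a)'=-R,\qquad R'\le\frac1a\int\langle(\nabla^2\log\mu_s)\nabla g_s,\nabla g_s\rangle\,\mu_s .$$

Strong log-concavity gives $\nabla^2\log\mu_s\preceq-I/(1+s)$. Hence $(1+s)R(s)$ is nonincreasing.

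By Jensen's inequality, $\mu_s$ is at least $e^{-\mathbb E\|X\|^2/(2s)}$ times the density of $\mathcal N(0,sI)$. A Gaussian integration then gives, as $s\to\infty$,

$$a(s)\le e^{\mathbb E\|X\|^2/(2s)}\iint g(x)g(x')e^{\langle x,x'\rangle/s}\,d\mu(x)\,d\mu(x')=O(s^{-k-1}),$$

since the Taylor terms of order at most $k$ vanish. If $(1+s)R(s)<k+1$ at some point, monotonicity would contradict this decay. Therefore $(\log a)'\le-(k+1)/(1+s)$ everywhere. Integrating over $(0,h^2]$ and using $a\le\|g\|_{L^2(\mu)}^2$ proves the lemma. □
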